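# On the critical dimension for estimating the spikes of a large volatility matrix from noisy high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a high-dimensional integrated covariance matrix (ICV) typically consists of a bulk and a few spikes. Suppose that $p=n^{\beta}$ assets are observed $n$ times, and that the microstructure noise is restricted only asset by asset. Existing methods recover the bulk for every $\beta<1/2$, while the theory for the spikes stops at $\beta=1/3$. We prove that this gap cannot be closed: bounded spikes can be estimated consistently if and only if $\beta\le 1/3$. Between $1/3$ and $1/2$ there are infinitely many phase transitions, located at $\beta=r/(3r-2)$. For a bulk in $[0,1]$, the smallest attainable error for a large spike $\alpha$ on the $r$th interval is of order $1/T_{r-1}(2\alpha-1)$, where $T_{r-1}$ is a Chebyshev polynomial. The smallest detectable spike exceeds the bulk edge by an amount of order $(3\beta-1)^2\log\{1/(1-2\beta)\}$, and no bounded spike is detectable when $\beta\ge1/2$. The upper bounds are attained by a multi-scale pre-averaging procedure, under time-varying co-volatility. The lower bounds hold even if the volatility is constant and the noise is Gaussian, independent of the prices, and i.i.d. for each asset.

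## 1 Introduction

The leading eigenvalues of the covariance matrix of asset returns measure the main risks in a market, and intraday data offer the prospect of estimating them day by day. Let the log-prices $X_t=(X^1_t,\dots,X^p_t)^T$ of $p$ assets follow
$$dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a standard Brownian motion. With $\Sigma_t=\Theta_t\Theta_t^T$, the *integrated covariance matrix* (ICV) is
$$\Sigma=\int_0^1\Sigma_t\,dt .$$
Because of market microstructure noise, the available data are
$$Y_i=X_{i/n}+\varepsilon_i,\qquad i=1,\dots,n .$$
The usual remedy is pre-averaging (Jacod et al., 2009). The day is cut into $m$ windows, and each window yields one smoothed return.

Several approaches exist for large $p$. Wang and Zou (2010) assume a sparse ICV. Aït-Sahalia and Xiu (2017) and Dai, Lu and Xiu (2019) assume factors whose eigenvalues grow with $p$. Bollerslev, Meddahi and Nyawa (2019) also give the noise a factor structure. Without such structure, Xia and Zheng (2018) recover the limiting spectral distribution of the ICV for the Class $\mathcal C$ of Zheng and Li (2011), in which $\Theta_t=\gamma_t\Lambda$. Their second method restricts the noise of each asset separately and leaves the dependence across assets free. If each asset's noise mixes fast enough, it covers $p=n^\beta$ for any $\beta<1/2$.

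A limiting distribution does not see isolated eigenvalues, or *spikes*. Shen, Yao and Li (2017) therefore introduce a spiked model for the ICV and estimate its spikes under the same kind of noise assumption. They require windows of length at least of order $n^{2/3}$ and $m\asymp p$, which forces $p=O(n^{1/3})$. The reason for such a restriction is easy to see. If all assets share one white noise, the pre-averaged covariance matrix acquires a rank-one term of order $pm^2/n\asymp p^3/n$, which is already visible at $p\asymp n^{1/3}$. This leaves open whether $n^{1/3}$ is a limit of one estimator or of the data.

The spiked model goes back to Johnstone (2001), whose bulk is flat. Bai and Yao (2012) allow a general bulk, as do Shen, Yao and Li. For independent samples with a flat bulk, the phase transition of Baik, Ben Arous and Péché (2005) is also the limit of detection (Onatski, Moreira and Hallin, 2013; Perry et al., 2018), and above it a spike is estimated consistently. The picture found here is different. For $1/3<\beta<1/2$, large spikes can be detected, but no bounded spike can be estimated consistently.

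To sum up, the paper makes three contributions.

1. It proves that $1/3$ is the exact critical exponent for consistent estimation of the spikes, among all procedures.
2. It determines, up to constant factors, the estimation error for large spikes and the detection threshold beyond that exponent. The constant in the threshold is exact as $\beta\downarrow1/3$.
3. It gives a polynomial-time procedure that attains these bounds, without Class $\mathcal C$ and without a model for the cross-sectional dependence of the noise.

Section 2 states the model, the theorems and the procedure. Section 3 illustrates the transitions and compares related models. Section 4 contains concluding remarks, and the two appendices contain the proofs.

## 2 A spiked model for the ICV and its critical dimension

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\operatorname{diag}A$ for the diagonal part of $A$, and $A\preceq B$ if $B-A$ is nonnegative definite. For a subspace $F$, $P_F$ is the orthogonal projection onto $F$, and $A[F]$ is the restriction of $P_FAP_F$ to $F$. The Chebyshev polynomial $T_r$ is defined by $T_r(\cos\theta)=\cos r\theta$.

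Fix a constant $C_0\ge1$ and a nondecreasing function $\varpi$ with $\varpi(0+)=0$. The initial price $X_0$ is arbitrary. The first group of assumptions concerns the observations.

- **A1.** $(\mu,\Theta,\varepsilon)$ is independent of $W$.
- **A2.** $\|\Sigma_t\|\le C_0$, and $E\int_0^{1-u}\|\Sigma_{t+u}-\Sigma_t\|\,dt\le\varpi(u)$ for $0<u<1$.
- **A3.** $E(\mu^\ell_t-\mu^\ell_u)^2\le C_0|t-u|$ for each asset $\ell$.
- **A4.** $E(\sum_i c_i\varepsilon^\ell_i)^2\le C_0\sum_i c_i^2$ for each asset $\ell$ and all real $c_1,\dots,c_n$.
- **A5.** $\log p/\log n\to\beta\in(0,\infty)$.

Assumption A2 allows volatility jumps and rotating eigenvectors. Assumption A4 holds if each asset's noise is centred and stationary with uniformly summable autocovariances, and hence under the mixing condition of Shen, Yao and Li. The last assumption describes the spikes.

- **B1.** The eigenvalues $\alpha_1\ge\dots\ge\alpha_p$ of $\Sigma$ satisfy $\alpha_{K+1}\le1$, where $K$ is fixed.

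Thus a known upper bound for the bulk serves as the unit of measurement. The eigenvectors are unknown. Every $o_P(1)$ term is uniform over the models considered.

We call a model *plain* if the following hold:

- the drift is zero, and $\Sigma_t$ is constant and nonrandom, with bounded norm and $\alpha_2\le1$;
- the noise is stationary, Gaussian and independent of $X$;
- for each asset, $\varepsilon^\ell_1,\dots,\varepsilon^\ell_n$ are i.i.d. $N(0,1)$.

Two families of models are *indistinguishable* if some mixtures over them give laws of $(Y_1,\dots,Y_n)$ at total variation distance $o(1)$.

Put
$$\rho=\frac{2\beta}{3\beta-1}\quad(\rho=\infty\text{ if }\beta\le\tfrac13),\qquad\kappa=\frac{1-\beta}{1-2\beta},\qquad L=\lceil\log_2\kappa\rceil ,$$
where $\kappa$ and $L$ are defined for $\beta<1/2$. Note that $L=1$ for $\beta\le1/3$ and $L=2$ for $1/3<\beta\le3/7$.

**Theorem 1.** *(i) Suppose that A1–A5 and B1 hold with $\beta<1/2$. Let $a>L$, and let $r$ be an integer with $2\le r<\rho$. Uniformly over models with $\alpha_K\ge a$, the estimators defined in (3) below satisfy*
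$$-o_P(1)\le\alpha_j-\hat\alpha_j\le\frac{3L\alpha_j}{(\alpha_j-L)\,T_{r-1}(2\alpha_j-1)}+o_P(1),\qquad j=1,\dots,K.$$

*(ii) Suppose that $\beta>1/3$, and let $r\ge2$ be an integer with $r>\rho-1$. For every $\alpha>1$ there are a constant $D>0$ and two indistinguishable families of plain models, one with $\alpha_1=\alpha+o(1)$ and the other with $\alpha_1=\alpha+D+o(1)$. If $\alpha\ge2$, then*
$$D\ge\frac{1}{9\,T_{r-1}(2\alpha-1)} .$$

If $\beta\le1/3$, every $r$ is allowed in (i), and the bound tends to zero as $r\to\infty$. Letting $r$ grow slowly enough with $n$ gives the first half of the next statement. Part (ii) gives the second half.

**Corollary 1.** *Let $a>1$. If $\beta\le1/3$, the spikes can be estimated consistently, uniformly over models with $\alpha_K\ge a$. If $\beta>1/3$, this is impossible for every $a$, even among plain models.*

The two parts of Theorem 1 apply with the same $r$ when
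$$\frac{r+1}{3r+1}<\beta<\frac{r}{3r-2}.$$
On this interval, the smallest attainable error for a single spike $\alpha\ge2L$ lies between $1/18$ and $6L$ times $1/T_{r-1}(2\alpha-1)$.

We turn to detection, with $K=1$. Let $\alpha^*(\beta)$ be the infimum of those $a>1$ for which, for every $C_0$ and $\varpi$, some test of $\alpha_1\le1$ against $\alpha_1\ge a$ has both error probabilities tending to zero uniformly. Write $a_r=\sec^2\{\pi/(2r+2)\}$.

**Theorem 2.** *(i) $\alpha^*(\beta)=1$ for $\beta\le1/3$, and $\alpha^*(\beta)=\infty$ for $\beta\ge1/2$.*

*(ii) For $1/3<\beta<1/2$, we have $\alpha^*(\beta)\ge a_{\lfloor\rho\rfloor}$, and $\alpha^*(\beta)\le a_r$ for every integer $1\le r<\rho-4$.*

*(iii) For $1/3<\beta<1/2$, we have $1+\frac14\log_6(\kappa/24)\le\alpha^*(\beta)\le1+L$.*

*Consequently, with absolute constants on the whole interval $(1/3,1/2)$,*
$$\alpha^*(\beta)-1\asymp(3\beta-1)^2\log\frac1{1-2\beta},$$
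*and $\alpha^*(\beta)-1\sim\frac{9\pi^2}{16}(3\beta-1)^2$ as $\beta\downarrow1/3$.*

Two effects lie behind these results. With $m$ windows, the noise adds a nonnegative definite matrix whose trace is at most of order $pm^2/n$. Short windows therefore overstate variances. They can certify that a direction has small variance, and this locates the spike directions approximately. Long windows, with $m\ll\sqrt{n/p}$, are essentially free of noise, but for $\beta>1/3$ there are fewer of them than assets. For a given vector $w$, they reveal $w^T\Sigma^jw$ only up to order $j\approx\rho$. In effect, the data support a bounded number of steps of the Lanczos method.

The procedure follows this description. Put $m_*=\sqrt{n/p}/\log n$ and $d_0=p$, and for $s=1,\dots,L$ let
$$m_s=\max(m_*,\,d_{s-1}\log n),\qquad d_s=\min\big(d_{s-1},\;K+\lceil pm_s^2\log^3n/n\rceil\big).\tag{1}$$
Put $m_s=m_*$ for $L<s\le L+r$. Let $k_s$ and $k_*$ be the largest powers of two not exceeding $n/m_s$ and $n/m_*$.

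*Step 1 (pre-averaging).* Cut the increments $\Delta_iY=Y_i-Y_{i-1}$ into consecutive slots of length $k_*$. Assign the slots cyclically to $L+r$ stages, and discard the last incomplete cycle. Cut each slot of stage $s$ into windows of length $k=k_s$. For a window starting after time $i/n$, form
$$z=\sqrt n\sum_{j=1}^kg_j\,\Delta_{i+j}Y,\qquad g_j=\sqrt{2/k}\,\sin(2\pi j/k).$$
Let $S_s$ be the average of $zz^T$ over the windows of stage $s$. Their number is of order $m_s$.

*Step 2 (screening).* Put $V_0=\mathbb R^p$. For $s=1,\dots,L$, let $V_s$ be spanned by the $d_s$ leading eigenvectors of $S_s[V_{s-1}]$.

*Step 3 (polynomial filtering).* Let the columns of $V$ be an orthonormal basis of $V_L$. Put $\hat M_0=I$ and
$$\hat M_j=\text{the symmetric part of }V^TS_{L+1}\cdots S_{L+j}V,\qquad 1\le j\le r.\tag{2}$$
Write $q(x)=2+T_{r-1}(2x-1)=\sum_iq_ix^i$, and put $\hat A=\sum_iq_i\hat M_{i+1}$ and $\hat B=\sum_iq_i\hat M_i$. The estimator is
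$$\hat\alpha_j=\text{the $j$th largest eigenvalue of }\hat B^{-1/2}\hat A\hat B^{-1/2},\tag{3}$$
with $\hat\alpha_j=0$ if $\hat B$ is not positive definite.

Several ingredients are borrowed. Sine weights and the frequency-domain view of the noise come from Gloter and Jacod (2001) and Reiß (2011). Kong and Valiant (2017, 2018) estimate powers of a covariance matrix from fewer samples than dimensions and combine them by polynomial approximation. Step 3 uses their idea together with the classical Chebyshev bound for Ritz values (Saad, 1980). Verzelen and Gassiat (2018) and Kong and Valiant (2018) prove related lower bounds for regression with an unknown design covariance. Lemma 6 is of that type, and we prove it because we need the exact number of moments and a one-sided constraint on the matrices. The main new elements are the repeated screening and the constructions by which noise conceals a spike.

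## 3 Illustration and comparison of models

### 3.1 The first phase transitions

Table 1 evaluates Theorems 1 and 2 on the first four intervals. Each time $\beta$ increases past an endpoint, one power of $\alpha$ is lost in accuracy.

**Table 1.** Estimation error and detection threshold.

| $r$ | range of $\beta$ | order of the error for large $\alpha$ | lower bound for $\alpha^*$ | upper bound for $\alpha^*$ |
|---|---|---|---|---|
| 2 | $(3/7,\,1/2)$ | $\alpha^{-1}$ | $4/3$ | $1+L$ |
| 3 | $(2/5,\,3/7)$ | $\alpha^{-2}$ | $1.17$ | $3$ |
| 4 | $(5/13,\,2/5)$ | $\alpha^{-3}$ | $1.10$ | $3$ |
| 5 | $(3/8,\,5/13)$ | $\alpha^{-4}$ | $1.07$ | $3$ |

In the noise used for Theorem 1(ii), the correlation between any two assets is $o(1/p)$ at every lag. Each autocovariance matrix is thus within $o(1)$ of that of white noise in spectral norm. The damage is done by a weak common component that decays slowly.

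### 3.2 Comparison with other models

The next result shows that a flat bulk behaves differently from a general one. It also explains why A1 and A3 are imposed.

**Proposition 1.** *(i) Suppose that A1–A5 hold with $\beta<1/2$ and that $\alpha_{K+1}=\dots=\alpha_p=1$. Then the $K$ largest eigenvalues of $\hat M_1$ are consistent for $\alpha_1,\dots,\alpha_K$.*

*(ii) Suppose that the noise may depend on $W$, or that A3 is replaced by $|\mu^\ell_t|\le1$. Then the detection threshold is infinite for every $\beta>1/3$.*

## 4 Conclusions

When the noise is restricted only asset by asset, the spikes of the ICV have critical dimension $n^{1/3}$, although the bulk can be recovered up to $n^{1/2}$. In between, the data determine a spike only up to an error that does not vanish. We have found the order of that error for large spikes, and the order of the detection threshold.

Some questions remain. We do not know the exact value of $\alpha^*(\beta)$ for fixed $\beta\in(1/3,1/2)$. Our upper bounds, like the theorem of Shen, Yao and Li, exclude leverage and spikes that grow with $p$. Our lower bounds use persistent cross-covariances, which a joint short-memory assumption on the noise vector would rule out. Finally, the results are asymptotic, and the finite-sample tuning of the procedure has not been studied.

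## Appendix A. Proof of the upper bounds

In this appendix $\beta<1/2$, and $\mathcal G$ is the $\sigma$-field generated by $(\mu,\Theta,\varepsilon)$. Induction in (1) gives
$$\frac{\log d_s}{\log n}\to\max\{0,\;1-\beta-2^s(1-2\beta)\}.\tag{A1}$$
In particular $d_L=n^{o(1)}$. For $A\succeq0$ we have $\|A[F]\|=\|A^{1/2}P_FA^{1/2}\|$. Hence, for orthogonal subspaces $F$ and $F'$,
$$\|A[F\oplus F']\|\le\|A[F]\|+\|A[F']\|.\tag{A2}$$
Four lemmas precede the proofs.

**Lemma 1.** *Given $\mathcal G$, the vectors $z$ of Step 1 are independent, and $z\sim N(e_z,C_z)$ with $\|C_z\|\le C_0$. Over stage $s$, the average of $C_z$ is $\Sigma+o_P(1)$ in spectral norm, and the average of $|e_z|^2$ is $O_P(pm_s^2/n)+o_P(1)$.*

*Proof.* The weights satisfy $g_0=g_k=0$, $\sum g_j=0$ and $\sum g_j^2=1$. The windows are disjoint, so A1 gives the first statement, with
$$C_z=\sum_jg_j^2\,n\int_{(i+j-1)/n}^{(i+j)/n}\Sigma_t\,dt .$$
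Let $\tau=(L+r)k_*/n$, which tends to zero. The average of $C_z$ equals $\int_0^1\chi(t)\Sigma_t\,dt+O(\tau)$ for a bounded $\tau$-periodic function $\chi$ with mean one. Moreover,
$$\int_0^1\chi(t)\Sigma_t\,dt-\Sigma=\frac1\tau\int_0^\tau\!\!\int_0^{1-u}\chi(t)(\Sigma_t-\Sigma_{t+u})\,dt\,du+O(\tau),$$
and by A2 the expected norm of this matrix is $O(\varpi(\tau)+\tau)$.

By summation by parts, the noise contributes $-\sqrt n\sum_{j=0}^{k-1}(g_{j+1}-g_j)\varepsilon_{i+j}$ to $e_z$. By A4, its expected squared norm is $O(pn/k^2)=O(pm_s^2/n)$. In the drift term we may subtract $\mu_{i/n}$, because $\sum g_j=0$. The Cauchy–Schwarz inequality and A3 then bound its expected squared norm by $C_0p(k/n)^2\le C_0p/m_*^2=o(1)$. ∎

**Lemma 2.** *Let $F_s$ be the orthogonal complement of $V_s$ in $V_{s-1}$. For $s\le L$,*
$$\|\Sigma[F_s]\|\le1+o_P(1),\qquad\|\Sigma[V_s^\perp]\|\le s+o_P(1).$$

*Proof.* The second bound follows from the first by (A2). For the first, we may assume $d_s<d_{s-1}=:d$. Condition on $\mathcal G$ and on the earlier stages, so that $V_{s-1}$ is fixed. Let $m\asymp m_s$ be the number of windows of stage $s$, so that $d/m\to0$.

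In an orthonormal basis of $V_{s-1}$,
$$S_s[V_{s-1}]=(G+H)(G+H)^T,$$
where $G$ and $H$ are $d\times m$. The matrix $H$ is fixed, and $\|H\|_F^2$ is at most the average of $|e_z|^2$. The columns of $G$ are independent centred normal vectors with covariances at most $(C_0/m)I$. Let $\Pi$ be the projection onto the row space of $H$, which has rank at most $d$.

For unit vectors $u,v$ and $0<t<1$, both $u^TGv$ and $|G^Tu|^2$ deviate from their means by more than $t$ with probability at most $2e^{-cmt^2}$. This follows from the normal tail bound and Bernstein's inequality. A union bound over $1/4$-nets of size at most $9^d$ (Vershynin, 2018, Chapter 4), together with Lemma 1, gives
$$\|G\Pi\|=o_P(1),\qquad\|GG^T-\Sigma[V_{s-1}]\|=o_P(1).$$
Since $H(I-\Pi)=0$,
$$S_s[V_{s-1}]\succeq G(I-\Pi)G^T\succeq\Sigma[V_{s-1}]-o_P(1)I .$$

Write $\sigma_i$ for the $i$th largest singular value. By B1 and interlacing, $\sigma_{K+1}(G)\le1+o_P(1)$. By (1), $d_s-K\ge pm_s^2\log^3n/n\ge\log n$. Weyl's inequality and Lemma 1 therefore give
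$$\sigma_{d_s+1}(G+H)\le\sigma_{K+1}(G)+\frac{\|H\|_F}{\sqrt{d_s-K}}\le1+o_P(1).$$
The square of the left side is $\|S_s[F_s]\|$. The last two displays prove the claim. ∎

**Lemma 3.** *For $j<\rho$ we have $\|\hat M_j-V^T\Sigma^jV\|=o_P(1)$. If $V$ in (2) is instead an orthonormal basis of $V_1$, the same holds for $j<\rho-4$.*

*Proof.* Condition on $\mathcal G$ and the first $L$ stages. The matrices $S^{(i)}=S_{L+i}$ are then independent. By Lemma 1, the average of $|e_z|^2$ over each of these stages is $o_P(1)$, so their conditional means satisfy $\bar S^{(i)}=\Sigma+o_P(1)$. We work on the event that these averages are at most one.

For unit vectors $u,v$ we have $\operatorname{Var}(u^Tz\,z^Tv)\le C(1+|e_z|^2)$. Hence $\operatorname{Var}(u^TS^{(i)}v)\le C/m_*$. Summing over an orthonormal basis of vectors $u$ gives $E|S^{(i)}v|^2\le C(1+p/m_*)$. Now
$$S^{(1)}\cdots S^{(j)}-\bar S^{(1)}\cdots\bar S^{(j)}=\sum_{i=1}^j\bar S^{(1)}\cdots\bar S^{(i-1)}\,(S^{(i)}-\bar S^{(i)})\,S^{(i+1)}\cdots S^{(j)} .$$
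Call this matrix $\Delta$. By independence, $E(u^T\Delta v)^2\le C(1+p/m_*)^{j-1}/m_*$. If $V$ has $d$ columns, it follows that
$$E\|V^T\Delta V\|_F^2\le Cd^2(1+p/m_*)^{j-1}/m_* .$$

For $\beta\le1/3$, the right side is $n^{o(1)}/m_*\to0$. For $\beta>1/3$, put $y=n^{(3\beta-1)/2}$. Up to factors $n^{o(1)}$, we have $p/m_*=y$ and $p=y^\rho$, and (A1) gives $d_L=1$ and $d_1=y^2$. The right side is then $y^{j-\rho+o(1)}$ for $V_L$, and $y^{j+4-\rho+o(1)}$ for $V_1$. ∎

**Lemma 4.** *Suppose that $\alpha_{K+1}<b<\alpha_K$, and let $F$ be a subspace with $\|\Sigma[F^\perp]\|<b$. Let $w_i$ denote the coordinates of a vector $w$ in an eigenbasis of $\Sigma$. For each $j\le K$, $F$ contains a $j$-dimensional subspace whose nonzero vectors satisfy $w_{j+1}=\dots=w_K=0$ and*
$$\sum_{i>K}\frac{w_i^2}{b-\alpha_i}<\sum_{i\le j}\frac{w_i^2}{\alpha_i-b}.\tag{A3}$$

*Proof.* The matrix $A=\Sigma-bI$ is invertible, has $K$ positive eigenvalues, and is negative definite on $F^\perp$. The $A$-orthogonal complement of $F^\perp$ is $A^{-1}F$, and $\mathbb R^p$ is the direct sum of these two subspaces. By Sylvester's law of inertia, $x^TAx$ is positive definite on a $K$-dimensional subspace of $A^{-1}F$. Equivalently, $w^TA^{-1}w$ is positive definite on a $K$-dimensional subspace of $F$. Imposing the $K-j$ linear conditions gives (A3). ∎

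*Proof of Theorem 1(i).* We have $q\ge1$ on $[0,\infty)$, so $V^Tq(\Sigma)V\succeq I$. Lemma 3 then gives $\hat\alpha_j=\theta_j+o_P(1)$, where
$$\theta_j=\max_{F\subset V_L,\ \dim F=j}\ \min_{w\in F\setminus\{0\}}\frac{w^T\Sigma q(\Sigma)w}{w^Tq(\Sigma)w}.$$
The Courant–Fischer theorem, applied to the subspaces $q(\Sigma)^{1/2}F$, gives $\theta_j\le\alpha_j$.

Fix $b\in(L,a)$. By Lemma 2, Lemma 4 applies to $V_L$ with probability tending to one. For $w$ in the subspace it provides, (A3) gives
$$\sum_{i>K}w_i^2\le\frac b{\alpha_j-b}\sum_{i\le j}w_i^2 .$$
Since $q\le3$ on $[0,1]$ and $q$ increases on $[1,\infty)$,
$$w^T(\alpha_jI-\Sigma)q(\Sigma)w\le3\alpha_j\sum_{i>K}w_i^2,\qquad w^Tq(\Sigma)w\ge T_{r-1}(2\alpha_j-1)\sum_{i\le j}w_i^2 .$$
Therefore $\alpha_j-\theta_j\le3b\alpha_j/\{(\alpha_j-b)T_{r-1}(2\alpha_j-1)\}$. Let $b\downarrow L$. ∎

*Proof of the upper bounds in Theorem 2.* By (A2) and Lemma 2,
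$$\alpha_1-L-o_P(1)\le\|\Sigma[V_L]\|\le\alpha_1 .$$
By Lemma 3, $\|\hat M_1\|$ estimates the middle term consistently. Hence $\alpha^*\le1+L$.

Next let $1\le r<\rho-4$ and $a>a_r$. Put
$$Q(x)=\tfrac12\{1+T_{r+1}(2x/a_r-1)\}.$$
Then $0\le Q\le1$ on $[0,a_r]$, while $Q$ is increasing and larger than one on $(a_r,\infty)$. Also $Q(1)=0$, because $2/a_r-1=\cos\{\pi/(r+1)\}$. Thus $h(x)=Q(x)/(x-1)$ is a polynomial of degree $r$, and $h\le0$ on $[0,1]$. By Lemma 3, the largest eigenvalue of $h(\Sigma)[V_1]$ can be estimated consistently. It is at most zero when $\alpha_1\le1$.

Suppose that $\alpha_1\ge a$. By Lemma 2, Lemma 4 applies to $V_1$ with $b=1+\eta$, for small $\eta>0$, with probability tending to one. Take a unit vector $w\in V_1$ satisfying (A3), and put $t=w_1^2/(\alpha_1-b)$. Then $1-w_1^2\le bt$, so $t\ge1/\alpha_1\ge1/C_0$. On $[0,1]$,
$$(b-x)|h(x)|=Q(x)+\eta|h(x)|\le1+C\eta .$$
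Using (A3) again,
$$w^Th(\Sigma)w\ge t\Big\{Q(a)\frac{a-b}{a-1}-1-C\eta\Big\}.$$
For small $\eta$, this is bounded below by a positive constant. Hence $\alpha^*\le a_r$. If $\beta\le1/3$, every $r$ is allowed, and so $\alpha^*=1$. ∎

*Proof of Proposition 1(i).* Here $A=\Sigma-I\succeq0$. Lemma 2 and (A2) give $\|A[V_L^\perp]\|=o_P(1)$. Thus $A^{1/2}P_{V_L}A^{1/2}=A+o_P(1)$. The left side has the same nonzero eigenvalues as $\Sigma[V_L]-I$, and Lemma 3 completes the proof. ∎

## Appendix B. Proof of the lower bounds

Any construction for a smaller exponent can be padded with independent assets that have unit volatility and white noise. We therefore assume $1/3<\beta<1/2$. For $\beta\ge1/2$, Theorem 1(ii) follows from any exponent in $(3/7,1/2)$, and $\alpha^*=\infty$ follows from Theorem 2(iii).

Put $\delta=p^{-1}\log^3n$. Pinsker's inequality and the formula for the divergence between normal laws give
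$$\mathrm{TV}\{N(0,A),N(0,A')\}\le\|A-A'\|_F/c\qquad\text{if }A,A'\succeq cI.\tag{B1}$$
We also use two standard facts.

- If $f$ is $\lambda$-Lipschitz and $Z$ is a standard normal vector, then $Ee^{t\{f(Z)-Ef(Z)\}}\le e^{t^2\lambda^2/2}$ (Boucheron, Lugosi and Massart, 2013, Chapter 5).
- For $k\le d$, all singular values of a $d\times k$ standard normal matrix are $\sqrt d+O_P(\sqrt k)$ (Vershynin, 2018, Chapter 4).

Conditioning a prior on an event of probability $1-o(1)$ changes the mixture by $o(1)$, and we do so without further comment.

The first lemma shows that the noise can raise the apparent covariance at each frequency while remaining i.i.d. for each asset. For $0\le j<n$, let
$$\omega_j=4n\sin^2(\pi\lceil j/2\rceil/n)\ge4j^2/n .$$

**Lemma 5.** *Let $\Omega_0,\dots,\Omega_{n-1}$ be symmetric $p\times p$ matrices with $\Omega_{2i-1}=\Omega_{2i}$, and let $\Lambda_j$ be diagonal matrices. Suppose that, for a constant $c>0$,*

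*(a) $cI\preceq\Omega_0\preceq\Omega_j$ and $\|\operatorname{diag}\Omega_0-I\|\le\delta$;*

*(b) $\operatorname{diag}(\Omega_j-\Omega_0)\preceq\frac12\omega_jI$;*

*(c) $\sum_j\|\operatorname{diag}\Omega_j-\Lambda_j\|_F^2=o(1)$.*

*Then there is a model with zero drift, noise as in a plain model, and a constant covariance $\Sigma$ satisfying $\Omega_0-2\delta I\preceq\Sigma\preceq\Omega_0$, with the following property. The law of $Y$ is within $o(1)$ of the image of $\bigotimes_jN(0,\Omega_j)$ under a Markov kernel that depends only on $(\Lambda_j)$.*

*Proof.* Put $\Sigma=\Omega_0-\operatorname{diag}\Omega_0+(1-\delta)I$ and $N_j=\Omega_j-\Omega_0$. Let $\varphi_1,\dots,\varphi_{n-1}$ be the nonconstant vectors of the real orthonormal Fourier basis on $\mathbb Z_n$, with $\varphi_j$ of frequency $\lceil j/2\rceil$. Take independent vectors $\zeta_0\sim N(0,I)$ and
$$\zeta_j\sim N(0,\;\omega_jI+N_j-\operatorname{diag}N_j),\qquad j\ge1.$$
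These covariances are nonnegative definite by (a) and (b). Define
$$\varepsilon_i=n^{-1/2}\zeta_0+\sum_{j\ge1}\omega_j^{-1/2}\varphi_j(i)\zeta_j.\tag{B2}$$
Each asset has i.i.d. $N(0,1)$ coefficients in an orthonormal basis, so its noise is i.i.d. $N(0,1)$. The vector sequence is stationary, because the sine and cosine of each frequency carry the same covariance.

The vectors $\psi_0\equiv n^{-1/2}$ and $\psi_j(i)=\sqrt{n/\omega_j}\,\{\varphi_j(i)-\varphi_j(i-1)\}$ also form an orthonormal basis. Hence $\sqrt n\,\Delta_iX=\sum_{j\ge0}\psi_j(i)\xi_j$ with i.i.d. $\xi_j\sim N(0,\Sigma)$. Summing over $i$,
$$Y_i=X_0'+\frac in\,\xi_0+\sum_{j\ge1}\omega_j^{-1/2}\varphi_j(i)(\xi_j+\zeta_j),\tag{B3}$$
where $X_0'-X_0=n^{-1/2}\zeta_0-\sum_{j\ge1}\omega_j^{-1/2}\varphi_j(0)\xi_j$ has expected squared norm $O(p)$. Take $X_0\sim N(0,n^2I)$, independent of everything else. Replacing $X_0'$ by $X_0$ then costs $O(\sqrt p/n)$ in total variation.

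The coefficients $\xi_0$ and $\xi_j+\zeta_j$ in (B3) are independent, with covariances $\Omega_j+D_j$, where
$$D_j=(1-\delta+\omega_j)I-\operatorname{diag}\Omega_j\succeq(\omega_j/2-2\delta)I .$$
Thus $D_j\succeq0$ for $j\ge\sqrt{n\delta}$. Let $\bar D_j$ be the positive part of $(1-\delta+\omega_j)I-\Lambda_j$. By (c) and $\beta>1/3$,
$$\sum_j\|D_j-\bar D_j\|_F^2\le o(1)+Cp\delta^2\sqrt{n\delta}=o(1).$$
By (B1), we may replace every $D_j$ by $\bar D_j$. The required kernel adds an independent $N(0,\bar D_j)$ vector to the $j$th input, draws $X_0$, and applies (B3). ∎

The next two lemmas concern a fixed pair of positive definite matrices of order $r+1\ge3$,
$$J_\pm=\begin{pmatrix}\sigma^2&\sigma b_\pm^T\\ \sigma b_\pm&B\end{pmatrix},\qquad B\prec I,\qquad b_+^TB^jb_+=b_-^TB^jb_-\quad(0\le j\le r-2).\tag{B4}$$
Let $w=p^{-1/2}(1,\dots,1)^T$.

**Lemma 6.** *Suppose that $k\to\infty$ and $k^{r+1}/p^r\to0$. There are random matrices $\Omega_\pm$ with two properties.*

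*(i) With probability tending to one, $\Omega_\pm=I+O\{J_\pm-I+o(1)\}O^T$. Here $O$ has $r+1$ orthonormal columns, the first of which is $w$, and all its entries are at most $Cp^{-1/2}\log p$ in absolute value.*

*(ii) The two mixtures of $N(0,\Omega_\pm)^{\otimes k}$ are at total variation distance $o(1)$.*

*Proof.* Fix a sign and omit it. The Schur complement $B-bb^T$ has eigenvalues $\gamma_1,\dots,\gamma_r\in(0,1)$. We may take it to be diagonal, since a rotation can be absorbed into $O$. The number $\sum_ib_i^2\gamma_i^j=b^T(B-bb^T)^jb$ is a polynomial in $b^Tb,\dots,b^TB^jb$. Hence
$$\sum_ib_i^2\gamma_i^j\ \text{ does not depend on the sign for }0\le j\le r-2.\tag{B5}$$

Put $\theta_i=1/\gamma_i-1>0$, and identify $w^\perp$ with $\mathbb R^d$, where $d=p-1$. Let $\Phi=(u_1,\dots,u_r)\in\mathbb R^{d\times r}$ and $Z\in\mathbb R^{d\times(k-1)}$ have joint density proportional to
$$\exp\Big(-\tfrac12\|Z\|_F^2-\tfrac d2\|\Phi\|_F^2-\tfrac12\sum_i\theta_i|Z^Tu_i|^2\Big).$$
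Given $\Phi$, the columns of $Z$ are i.i.d. $N(0,\Gamma)$, with $\Gamma=(I+\sum_i\theta_iu_iu_i^T)^{-1}$. Given $Z$, the $u_i$ are independent, and
$$u_i\sim N\{0,\;d^{-1}(I+\theta_iH)^{-1}\},\qquad H=ZZ^T/d.\tag{B6}$$
The rank of $H$ is less than $k=o(d)$. Therefore $\Phi^T\Phi\to I$ in probability. Moreover, with probability tending to one, all coordinates of the $u_i$ in $\mathbb R^p$ are at most $p^{-1/2}\log p$ in absolute value.

Given $\Phi$, draw $\eta\sim N\{0,(I-\Gamma)/k\}$. It lies in the span of the $u_i$ and tends to zero in probability. Put $v=\sum_ib_iu_i+\eta$ and
$$\Omega=\Gamma+(\sigma w+v)(\sigma w+v)^T,$$
where $\Gamma$ is extended by $\Gamma w=0$. Property (i) holds with $O=(w,\ \Phi(\Phi^T\Phi)^{-1/2})$.

A sample of size $k$ from $N(0,\Omega)$ has the form $g_t(\sigma w+v)+z_t$, $t\le k$, with independent $g_t\sim N(0,1)$ and $z_t\sim N(0,\Gamma)$. The vector $g=(g_t)$ is observed through the $w$-coordinate. Rotate the $k$ observations by an orthogonal matrix determined by $g$. The data become $(g,Z,\xi)$, where $Z$ is as above and $\xi=|g|v+z$ with a further $z\sim N(0,\Gamma)$. Given $(g,\Phi,Z)$,
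$$\xi\sim N\Big\{|g|\sum_ib_iu_i,\ \ I+(|g|^2/k-1)(I-\Gamma)\Big\}.$$
Since $\|I-\Gamma\|_F^2\le r$ and $|g|^2/k\to1$, (B1) allows us to replace this covariance by $I$ at cost $o(1)$. Integrating out $\Phi$ by (B6) then gives
$$\xi\mid g,Z\ \sim\ N\Big\{0,\ I+\frac{|g|^2}d\,F(H)\Big\},\qquad F(x)=\sum_i\frac{b_i^2\gamma_i}{1+(1-\gamma_i)(x-1)} .$$

With respect to the standard normal law, $Z$ has density proportional to $e^f$, where $f=-\frac12\sum_i\log\det(I+\theta_iH)$. The gradient of $f$ is
$$-\sum_i(\theta_i/d)\,Z(I+\theta_iZ^TZ/d)^{-1},$$
and its Frobenius norm is at most $C\sqrt{k/d}$. By Gaussian concentration and Jensen's inequality, $Ee^{2f}/(Ee^f)^2\to1$ under the standard normal law. So we may take $Z$ to be standard normal for both signs, again at cost $o(1)$. The nonzero eigenvalues of $H$ are then $1+O_P(\sqrt{k/d})$.

We have $F(0)=\sum_ib_i^2$ and $F^{(j)}(1)=j!\sum_ib_i^2\gamma_i(\gamma_i-1)^j$. By (B5), $F_+(0)=F_-(0)$, and $|F_+(x)-F_-(x)|\le C|x-1|^{r-2}$ near $x=1$. Consequently,
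$$\Big\|\frac{|g|^2}d\{F_+(H)-F_-(H)\}\Big\|_F^2=O_P\Big\{\frac{k^2}{d^2}\cdot k\cdot\Big(\frac kd\Big)^{r-2}\Big\}=o_P(1),$$
and (B1) proves (ii). ∎

**Lemma 7.** *Suppose that (B4) holds with $r>\rho-1$, and let $\lambda_\pm$ be the largest eigenvalue of $J_\pm$. There are two indistinguishable families of plain models with $\alpha_1=\max(1,\lambda_\pm)+o(1)$. If $\lambda_-<1$, then $\alpha_1\le1$ in the second family.*

*Proof.* Let $k$ be the smallest odd integer that is at least $\sqrt{n\delta}$. Then $k^{r+1}/p^r\to0$, because $r+1>\rho$. Take $\Omega_\pm$ from Lemma 6.

Since $B\prec I$, there is a constant $A$ with $J_\pm\prec I+\operatorname{diag}(A,0,\dots,0)$. Hence $\Omega_\pm\preceq I+Aww^T$ with probability tending to one. Define
$$(\Omega_j,\Lambda_j)=\begin{cases}(\Omega_\pm,\ I),&j<k,\\ (I+Aww^T,\ (1+A/p)I),&j\ge k.\end{cases}$$
All diagonal entries of $\Omega_j-I$ are $o(\delta)$. Also $\omega_j\ge4\delta$ for $j\ge k$, and $kp\delta^2\to0$. So conditions (a)–(c) of Lemma 5 hold, with the same $\Lambda_j$ for both signs.

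The inputs with $j\ge k$ have a fixed law, and those with $j<k$ are covered by Lemma 6. The two families are therefore indistinguishable. The statements on eigenvalues, including $\alpha_2\le1$, follow from Lemma 6(i) and
$$\Omega_\pm-2\delta I\preceq\Sigma\preceq\Omega_\pm\preceq I+Aww^T .\qquad∎$$

In this construction, (B2) bounds every cross-covariance of the noise by $\sum_{j\ge k}2\delta/(n\omega_j)=O(\delta/k)=o(1/p)$, as stated in Section 3.1.

*Proof of Theorem 1(ii).* Let $B_0$ be the $r\times r$ tridiagonal matrix with diagonal entries $1/2$ and off-diagonal entries $1/4$. Its eigenvalues are $\cos^2\{i\pi/(2r+2)\}$, $1\le i\le r$. Let $e_1,\dots,e_r$ be the standard basis, and take $B=B_0$ and $b_\pm=(e_1\pm e_r)/3$.

The moment condition in (B4) holds because $e_1^TB^je_r=0$ for $j\le r-2$. The corner entries of $B^{-1}$ are $4r/(r+1)$ on the diagonal and $\pm4/(r+1)$ off it. Hence $b_\pm^TB^{-1}b_\pm\le8/9$, and $J_\pm$ is positive definite for every $\sigma>0$.

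Put $R_\pm(x)=b_\pm^T(xI-B)^{-1}b_\pm$. The eigenvalues of $J_\pm$ in $[1,\infty)$ are the zeros of the increasing concave function
$$f_\pm(x)=x-\sigma^2\{1+R_\pm(x)\}.$$
Let $U_r$ be the Chebyshev polynomial of the second kind. Since $\det(xI-B)=4^{-r}U_r(2x-1)$, Cramer's rule gives
$$R_+(x)-R_-(x)=\tfrac49\,e_1^T(xI-B)^{-1}e_r=\frac{16}{9\,U_r(2x-1)}>0 .$$
Choose $\sigma^2=\alpha/\{1+R_-(\alpha)\}$. Then $\lambda_-=\alpha$, and $\lambda_+=\alpha+D$ with
$$D\ge\frac{-f_+(\alpha)}{f_+'(\alpha)}=\frac{16\,\sigma^2}{9\,U_r(2\alpha-1)\,f_+'(\alpha)}>0 .$$

Now let $\alpha\ge2$. From $|b_\pm|^2=2/9$ and $B\prec I$ we get $9\alpha/11\le\sigma^2\le\alpha$ and $f_+'(\alpha)\le13/9$. Thus $D\ge\alpha/U_r(2\alpha-1)$. Write $2\alpha-1=(z+z^{-1})/2$ with $5<z<4\alpha$. Then
$$U_r(2\alpha-1)\le\frac{z^r}{1-z^{-2}},\qquad T_{r-1}(2\alpha-1)\ge\frac{z^{r-1}}2,$$
so $U_r(2\alpha-1)\le9\alpha\,T_{r-1}(2\alpha-1)$. Lemma 7 completes the proof. ∎

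*Proof of the lower bound in Theorem 2(ii).* Let $r=\lfloor\rho\rfloor\ge2$. Let $A_+$ be the adjacency matrix of the cycle on the vertices $0,1,\dots,r$, and obtain $A_-$ by changing the sign of the edge $\{r,0\}$. The eigenvalues of $\frac12I+\frac14A_+$ are $\cos^2\{i\pi/(r+1)\}$, and those of $\frac12I+\frac14A_-$ are $\cos^2\{(2i+1)\pi/(2r+2)\}$, for $0\le i\le r$. The largest are $1$ and $1/a_r$, respectively.

Given $1<a<a_r$, choose $\eta>0$ with $a/a_r+\eta<1$, and put
$$J_\pm=a\big(\tfrac12I+\tfrac14A_\pm\big)+\eta I .$$
These matrices satisfy (B4), with $B=aB_0+\eta I$ and $b_\pm$ proportional to $e_1\pm e_r$. Since $\lambda_-<1$ and $\lambda_+>a$, Lemma 7 gives $\alpha^*\ge a$. ∎

The last construction conceals a large spike by using different masks at different frequencies. It needs a standard second-moment bound, of the kind used by Perry et al. (2018).

**Lemma 8.** *Fix $N\ge0$. Let $F_0,\dots,F_N$ be orthogonal subspaces of dimensions $p_0,\dots,p_N$. Let $w_i\in F_i$ have independent uniform coordinates $\pm p_i^{-1/2}$ in given orthonormal bases, and put $\bar w=\sum_iw_i$. Given these vectors, draw independent centred normal vectors as follows:*

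- *at most $k\le n$ with covariance $I-\frac12\sum_iw_iw_i^T$;*
- *at most $k$ with covariance $I+\frac12\bar w\bar w^T$;*
- *at most $n$, indexed by $j$, with covariances $I+\sum_iB_{ji}w_iw_i^T$, where $B_{ji}\ge0$.*

*If $(k+\sum_jB_{ji}^2)\log^4n=o(p_i)$ for every $i$, their joint law is within $o(1)$ of that of i.i.d. $N(0,I)$ vectors.*

*Proof.* Represent the vectors of the second and third kinds as standard normal vectors shifted by $g_j\bar w/\sqrt2$ and by $\sum_i\sqrt{B_{ji}}\,g_{ji}w_i$, with independent standard normal multipliers. At cost $o(1)$, condition each multiplier to lie in $[-\log n,\log n]$.

Let primes denote an independent copy, and put $R_i=w_i^Tw_i'$. The second moment of the likelihood ratio is at most
$$E\Big[\prod_i(1-R_i^2/4)^{-k/2}\exp\Big(\tfrac12\sum_jg_jg_j'\sum_iR_i+\sum_{j,i}B_{ji}g_{ji}g_{ji}'R_i\Big)\Big].$$
The products of multipliers are independent, symmetric and bounded by $\log^2n$. By Hoeffding's lemma, the expression is at most $\prod_iE\exp(t_iR_i^2)$, where $t_i=C(k+\sum_jB_{ji}^2)\log^4n$. Each $R_i$ is an average of $p_i$ independent signs, so
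$$E\exp(t_iR_i^2)\le(1-2t_i/p_i)^{-1/2}\to1 .\qquad∎$$

*Proof of the lower bound in Theorem 2(iii).* We may assume $\kappa>24$. Let $N=\lceil\log_6(\kappa/24)\rceil$, so that $6^N<\kappa/4$. Choose $x_0>1/\kappa$ with $6^Nx_0<1/4$. Put
$$\nu=n/p,\qquad x_i=6^ix_0,\qquad p_i=\lceil\nu^{1-x_i}\rceil\qquad(0\le i\le N).$$
Since $p=\nu^{1-1/\kappa+o(1)}$, we have $\sum_ip_i=o(p)$.

Let the $F_i$ be spanned by disjoint sets of $p_i$ vectors from the real Fourier basis of $\mathbb R^p$, and draw $w_i$ as in Lemma 8. The diagonal entries of $P_{F_i}$ are at most $2p_i/p$. By Hoeffding's inequality, all entries of the $w_i$ are at most $p^{-1/2}\log p$ in absolute value, with probability tending to one. Put
$$\Omega_0=I+\tfrac14\sum_{i\ne i'}w_iw_{i'}^T .$$
This matrix has one eigenvalue $1+N/4$, and all the others equal $3/4$ or $1$.

Let $k$ be the smallest odd integer that is at least $\nu^{3/4}$, and put $\Omega_j=\Omega_0$ for $j<k$. For $j\ge k$, write $2\lceil j/2\rceil=\nu^{1-f}$, so that $f\le1/4$. With $\eta=x_0/40$, define
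$$t_i=\max\{(f-x_i)/2,\ x_i-2f\},\qquad B_{ji}=\nu^{t_i-\eta}.$$
Call block $i$ *open* at frequency $j$ if the first term of the maximum is the larger, and *covered* otherwise. Put
$$\Omega_j'=I+\sum_{i\text{ covered}}B_{ji}P_{F_i},\qquad\Omega_j=\Omega_j'+\sum_{i\text{ open}}B_{ji}w_iw_i^T .$$
Put $\Omega_j'=I$ for $j<k$, and $\Lambda_j=\operatorname{diag}\Omega_j'$ for all $j$. We check the conditions of Lemma 5 for $(\Omega_j)$. The same checks cover $(\Omega_j')$.

*Condition (a).* The bound on $\operatorname{diag}\Omega_0$ follows from the bound on the entries of the $w_i$. For $i<i'$,
$$t_i+t_{i'}\ge\frac{f-x_i}2+\frac35\cdot\frac{f-x_{i'}}2+\frac25(x_{i'}-2f)=\frac{x_{i'}-5x_i}{10}\ge\frac{x_0}{10}.$$
Thus $B_{ji}B_{ji'}\ge\nu^{x_0/20}\ge N^2$ for large $n$. For real $c_0,\dots,c_N$, it follows that
$$\tfrac14\sum_{i\ne i'}c_ic_{i'}\le\sum_{i<i'}\frac{B_{ji}c_i^2+B_{ji'}c_{i'}^2}{4\sqrt{B_{ji}B_{ji'}}}\le\sum_iB_{ji}c_i^2 .$$
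Since $P_{F_i}\succeq w_iw_i^T$, this gives $\Omega_j\succeq\Omega_0$.

*Condition (b).* For $j\ge k$ we have $\omega_j\ge\nu^{1-2f}/p\ge\nu^{1/2}/p$. A covered block contributes $O(\nu^{1-2f-\eta}/p)$ to the diagonal of $\Omega_j-\Omega_0$. An open block contributes at most $\nu^{1/8}\delta$, and $I-\Omega_0$ contributes at most $\delta$. All these terms are $o(\omega_j)$, uniformly in $j$.

*Condition (c).* For an open block, $B_{ji}^2\le\nu^{-2\eta}p_i/j$. Since $x_N<1/4$, there is $\eta'>0$ with
$$k+\sum_{j:\ i\text{ open}}B_{ji}^2\le\nu^{-\eta'}p_i\qquad\text{for every }i.\tag{B7}$$
The sum in (c) is therefore at most $Cp\delta^2\nu^{-\eta'}p_0=o(1)$.

Lemma 5 now provides plain models with $\alpha_1\le1$ from $(\Omega_j')$, and with $\alpha_1=1+N/4-o(1)$ from $(\Omega_j)$. The kernel is the same for both, so it remains to compare the inputs.

The covered terms are nonrandom and can be generated by adding independent normal vectors, so we may drop them. A vector with law $N(0,\Omega_0)$ is $2^{-1/2}$ times the sum of two independent vectors of the first two kinds in Lemma 8. By (B7), that lemma applies, and the two families are indistinguishable. Hence $\alpha^*\ge1+N/4$.

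The final assertions of Theorem 2 follow from parts (ii) and (iii), since $a_r-1=\tan^2\{\pi/(2r+2)\}$ and $\rho\sim2/\{3(3\beta-1)\}$ as $\beta\downarrow1/3$. ∎

*Proof of Proposition 1(ii).* We use the representations (B2) and (B3), with $k$ as in Lemma 7. Fix $a>1$. Let $v$ be uniform on $\{\pm p^{-1/2}\}^p$, and let the $g_j$ be i.i.d. $N(0,1)$. Take $\zeta_j\sim N(0,\omega_jI)$ for $1\le j<k$, and
$$\zeta_j=-\sqrt a\,g_jv+\zeta_j',\qquad\zeta_j'\sim N\{0,(\omega_j-a/p)I\},\qquad j\ge k.$$
Each asset's noise is then i.i.d. $N(0,1)$.

*Noise depending on $W$.* Let $\xi_j=\xi_j'+\sqrt a\,g_jv$ with i.i.d. $\xi_j'\sim N(0,I)$, so that $\Sigma=I+avv^T$. For $j\ge k$, the coefficients in (B3) have the same law as under $\Sigma=(1-a/p)I$ with white noise. For $j<k$, the two laws are within $o(1)$, by Lemma 8 with $N=0$ and by (B1), because $k\log^4n=o(p)$.

*Bounded drift.* Let $\Sigma=I$, with $W$ independent of the $g_j$. On the $i$th sampling interval, put
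$$\mu_t=\sqrt{an}\;v\sum_{j<k}g_j\psi_j(i).$$
Its coordinates are normal with variance $O(k/p)$, so they all lie in $[-1,1]$ with probability tending to one. This drift adds $\sqrt a\,g_jv$ to the $j$th coefficient for $j<k$. Given $v$, (B1) shows that the law of the data is within $o(1)$ of that under $\Sigma=(1-a/p)I+avv^T$, with white noise and no drift.

In both cases, models with $\alpha_1\le1$ and with $\alpha_1\ge a$ are indistinguishable. ∎
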